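# Optimal bounds on the mobility edge and the non-ergodic extended phase in orthogonally coupled random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Guo and Gong predicted that weakly coupling two random diagonal matrices creates a mobility edge between their overlapped and un-overlapped spectra. We determine how far this mechanism can be pushed when the diagonal entries are uniformly distributed and the coupling is a multiple of an arbitrary deterministic real orthogonal matrix. Let the coupling have about $N^\nu$ entries of size $N^{-\gamma/2}$ in each row and column, with $\gamma>\nu$. Away from the outer spectral edges, we prove that the predicted fractal dimensions $2\nu-\gamma$ and $3\nu-2\gamma$ are lower bounds for every such coupling, and that the window $3\nu/2<\gamma<2\nu$ for the mobility edge cannot be widened. Hadamard couplings attain these bounds. Expander couplings keep the whole window and raise both dimensions by $1-\nu$, the largest possible gain. With polylogarithmically many entries per row, they give a mobility edge across which the dimension jumps from 0 to 1. With high probability every state in the overlap then has $\|\psi\|_\infty^2\le(\ln N)^{80}/N$, while all but a vanishing fraction of the bulk states at a fixed distance from the overlap concentrate on single sites.

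---

The Rosenzweig–Porter (RP) model is the standard example of a non-ergodic extended (NEE) phase [1]. This phase is understood rigorously for Wigner perturbations [2,3], most generally in the work of Cipolloni, Erdős and Henheik, which also exhibits a mobility edge (ME) [4]. Delocalization is harder to prove when only the diagonal is random. In that setting, MEs have been established on trees and random regular graphs of large degree [5,6], and delocalization on lattices at weak disorder [7,8]. Those proofs use the particular geometry, and correlations in the hopping can destroy extended states [9].

Lin, Guo and Gong [10] proposed a way to build MEs from two coupled diagonal matrices. Where the two spectra overlap, a state decays at first order in the coupling. Elsewhere it decays at second order. For couplings of strength $N^{-\gamma/2}$ and connectance $N^\nu$, Fermi's golden rule led them to

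$$\gamma_{\rm AL}^{\rm ov}=2\nu,\qquad \gamma_{\rm AL}^{\rm un}=3\nu/2,\qquad D_q^{\rm ov}=2\nu-\gamma,\qquad D_q^{\rm un}=3\nu-2\gamma \tag{1}$$

for the localization thresholds and fractal dimensions. They supported this numerically, including for a random orthogonal coupling. According to Eq. (1), an extended state that coexists with localized ones has dimension at most $\nu/2$. This leaves open whether a better coupling gives a wider window or a larger jump.

Here we answer both questions for orthogonal couplings. (I) Equation (1) is the exact worst case: no coupling in this class localizes earlier or has smaller dimensions. (II) The dimensions can exceed Eq. (1) by any amount up to $1-\nu$, and by no more, with the thresholds unchanged. (III) In the extremal examples the ME lies at distance $N^{3\nu-2\gamma+o(1)}$ outside the overlap. The proofs use no randomness or symmetry of the coupling. To our knowledge, these statements are not covered by earlier work.

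***Model and methods*:** Consider

$$\mathcal H=\begin{pmatrix}H_0&\sqrt T\,O\\ \sqrt T\,O^{\mathsf T}&H_1\end{pmatrix},\qquad O^{\mathsf T}O=1,\qquad O_{ij}^2\le \frac1d . \tag{2}$$

The $N\times N$ matrices $H_0,H_1$ are diagonal. Their entries $b_i$ are independent and uniform on $[-1,1]$ and $[0,2]$ respectively, as in the simulations of [10]. The real matrix $O$ is deterministic. We write $L=\ln N$ and **assume $0<T\le L^{-5}$ throughout**. The parameters of Eq. (1) correspond to $d=N^{\nu+o(1)}$ and $T=N^{\nu-\gamma}$, with $0<\nu\le1$ and $\gamma>\nu$.

Fix $0<\delta<1/2$. The bulk is $I=[-1+\delta,2-\delta]$ and the overlapped spectrum is $I_{\rm ov}=[0,1]$. Put

$$\kappa(E)=\operatorname{dist}(E,I_{\rm ov}),\qquad I_{\rm un}=\{E\in I:\kappa(E)\ge\delta\},\qquad \Gamma(E)=\frac{T^2}{T+\kappa(E)} .$$

Thus $\Gamma=T$ on $I_{\rm ov}$ and $\Gamma\asymp T^2$ on $I_{\rm un}$. These are the two decay rates of [10].

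Three numbers describe the geometry of $O$.

* $d_1$ is the largest number of nonzero entries in a row or column.
* $d_2$ is the largest number of rows whose supports meet that of a given row, or of columns whose supports meet that of a given column. One has $d\le d_1\le d_2$.
* Let $W_{ij}=O_{ij}^2$. For $d\le M\le N$, call $O$ *$M$-mixing* if $\|W-W'\|\le1/20$ for some matrix $W'$ with entries in $[0,1/M]$ and with row and column sums at most 1. **Every $O$ in Eq. (2) is $d$-mixing**, with $W'=W$.

Eigenvectors are normalized. For fixed $q>1$ their fractal dimension is $D_q=\ln\sum_i|\psi_i|^{2q}/[(1-q)\ln N]$. Let $\mathcal N_J$ be the number of eigenvalues in $J$. We call $J$ *localized* if

$$\mathbb E\sum_{\psi:\,\lambda_\psi\in J}\bigl(1-\|\psi\|_\infty^2\bigr)=o(\mathbb E\mathcal N_J).$$

In that case all but a vanishing fraction of its states have weight $1-o(1)$ on one site. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every inverse power of $N$, uniformly in the parameters. Constants $c,C$ depend only on $\delta$, and $N$ is large. We have not optimized the powers of $L$.

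***Bounds on the phase diagram*:** The main result is a lower bound on the size of every eigenvector.

**Theorem 1 (delocalization).** *Let $O$ be $M$-mixing. W.o.p., every eigenvector with eigenvalue $\lambda\in I$ and $d\,\Gamma(\lambda)\ge L^{30}$ satisfies*

$$\|\psi\|_\infty^2\le \frac{L^{35}}{M\,\Gamma(\lambda)} .$$

The threshold depends on the local quantity $d$, whereas the size of the state depends on $M$, which can be far larger. Two complementary bounds show that both are sharp.

**Theorem 2 (support).** *Let $O$ be a direct sum of matrices of order at most $n$; the choice $n=N$ is always allowed. W.o.p., every eigenvector with $\lambda\in I_{\rm ov}\cup I_{\rm un}$ and $d\,\Gamma(\lambda)\ge1$ has weight at least $1-C/L$ on a set of at most $L^7n\,\Gamma(\lambda)$ sites.*

**Theorem 3 (localization).** *Let $J\subset I$ be an interval of length at least $LT$. Then $\mathbb E\mathcal N_J\ge N|J|/3$. Moreover, $J$ is localized if either*

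*(i) $d_1^2T/d\le L^{-4}$, or*

*(ii) $dT\ge1$ and $d_2^2\,\Gamma(E)/d\le L^{-8}$ for all $E\in J$.*

Take $M=d$ and $n=N$. For **every** coupling in Eq. (2), w.o.p. all eigenvectors in $I_{\rm ov}$ and $I_{\rm un}$ respectively obey, up to $o(1)$,

$$\begin{aligned}2\nu-\gamma&\le D_q^{\rm ov}\le1+\nu-\gamma &&(\nu<\gamma<2\nu),\\ 3\nu-2\gamma&\le D_q^{\rm un}\le1+2\nu-2\gamma&&(\nu<\gamma<3\nu/2).\end{aligned} \tag{3}$$

For $\nu<\gamma<3\nu/2$, Theorem 1 makes every bulk state extended. If the connectance is $d_1=N^{\nu+o(1)}$, Theorem 3(i) localizes the bulk for $\gamma>2\nu$. At this connectance, therefore, no weak orthogonal coupling has a bulk ME outside $3\nu/2\le\gamma\le2\nu$.

A Haar orthogonal matrix satisfies Eq. (2) w.o.p. with $d=N/L^2$, and has $d_1,d_2\le N$. Here the two sides of Eq. (3) coincide. This proves the thresholds $T=N^{-1+o(1)}$ and $T=N^{-1/2+o(1)}$ predicted in [10] for a random orthogonal coupling.

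To prove Theorem 1, we replace $H_0$ by an absorbing coherent potential [11] and restore its true entries in random order. Exchanging damping for randomness goes back to the characteristic flow used in [2]. The closest earlier argument is [8], where a lattice potential is revealed step by step while the Ward identity and fourth-power row sums control the resolvent. These row sums also appear in [7], and the equation for squared resolvent entries is related to the $T$-equation of [12]. What we add is an operator-norm version of that equation which needs no spatial structure, and a proof that it preserves mixing. A biased choice of the last absorbing sites then gives the sharp bound for every eigenvector. Theorem 3 uses the standard fractional-moment and spectral-averaging methods [13,14]. The proofs are in S1–S6.

***Sharpness of the bounds*:** Let $N,n,d$ be powers of two. The first example is a direct sum of normalized Hadamard matrices of order $d$. It has $d_1=d_2=M=n=d$.

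The second example must mix globally while keeping $d_2=O(d)$. Fix $k=2^{11}$. By Friedman's theorem [15], for every large $v$ there is a simple $k$-regular graph on $v$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+1<k/20$. Work on its $kv$ directed edges. Let $Q_1$ act as a normalized Hadamard matrix on each set of edges with a common tail, and let $Q_2$ do the same for common heads. Set

$$O_n=Q_1Q_2\otimes\mathsf H_{d/k^2},\qquad n=vd/k, \tag{4}$$

where $\mathsf H_r$ is a normalized Hadamard matrix of order $r$. The product $Q_1Q_2$ is modelled on Szegedy's quantum walk [16].

An entry of $Q_1Q_2$ is $\pm1/k$ if the tail of the first edge is adjacent to the head of the second, and is zero otherwise. Hence $O_n$ is orthogonal, has entries $0,\pm d^{-1/2}$, and satisfies $d_1=d$ and $d_2\le k^2d$. Its entrywise square is $V_1(\mathsf A/k)V_2^{\mathsf T}$. Here $\mathsf A$ is the adjacency matrix, and the isometries $V_1,V_2$ spread a vertex uniformly over the indices with that tail or head. The entrywise square is therefore within $1/20$ of the matrix with all entries $1/n$. A direct sum of copies of $O_n$ is thus $n$-mixing.

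Choose $N^\nu\le d<2N^\nu$. In all these examples, Theorem 3 localizes $I_{\rm un}$ for $\gamma>3\nu/2$ and $I_{\rm ov}$ for $\gamma>2\nu$. Below the thresholds, Theorems 1 and 2 match:

| Coupling | $D_q^{\rm ov}$, $\nu<\gamma<2\nu$ | $D_q^{\rm un}$, $\nu<\gamma<3\nu/2$ |
|---|---|---|
| Hadamard blocks | $2\nu-\gamma$ | $3\nu-2\gamma$ |
| Blocks (4), $n\asymp N^\mu$, $\nu<\mu<1$ | $\mu+\nu-\gamma$ | $\mu+2\nu-2\gamma$ |
| One block (4), $\nu<1$ | $1+\nu-\gamma$ | $1+2\nu-2\gamma$ |

The first row is Eq. (1), and the table fills both ranges in Eq. (3). The supremum of the jump in dimension across an ME is therefore $1-\nu/2$, compared with $\nu/2$ in Eq. (1).

The theorems also locate the ME in these examples. For $3\nu/2<\gamma<2\nu$, Theorem 1 applies when $\kappa\le L^{-31}dT^2$, and Theorem 3 applies when $\kappa\ge L^8dT^2$. The transition lies at

$$\kappa_c=N^{3\nu-2\gamma+o(1)},$$

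which is much larger than the first-order level width $T$.

Finally, take one block (4) with $d\asymp L^{80}$ and $T=L^{-45}$. Then $dT\asymp L^{35}$ and $dT^2\asymp L^{-10}$, so Theorems 1 and 3 give the following.

**Corollary (largest jump).** *For $N$ a large power of two, there is a deterministic coupling of the form (2), with $O(L^{80})$ nonzero entries per row, for which $I_{\rm un}$ is localized and w.o.p. every eigenvector in $I_{\rm ov}$ satisfies $\|\psi\|_\infty^2\le L^{80}/N$.*

***Conclusion and remarks*:** Among weak orthogonal couplings, the ME window of [10] is optimal and the predicted dimensions are the smallest possible. Expansion in the coupling raises them, up to a jump from 0 to 1 without heavy tails. Our results concern eigenvectors. We do not prove level statistics, and dimension 1 does not assert equidistribution. Sparse couplings with independent entries are not orthogonal and are not treated here.

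---

# Supplementary material

## S1. Conventions and concentration

Replacing $\mathcal H$ by $1-\mathcal H$ and exchanging the blocks gives the same model with coupling $-O^{\mathsf T}$. All hypotheses are preserved, so it suffices to treat energies in $I_-=[-1+\delta,1/2]$. Write $\psi=(\psi^0,\psi^1)$, let $u_l$ be the columns of $O$, and put $\eta=N^{-10}$. The spectrum is almost surely simple, since its discriminant is a nonzero polynomial in the $b_i$.

We use the matrix Freedman inequality [17]. Let $Y_t$ be a real symmetric martingale of order at most $2N$, with $Y_0=0$ and jumps of norm at most $a$. The probability that $\|Y_t\|\ge x$ at some time when its predictable quadratic variation has norm at most $v$ is at most $4N\exp[-x^2/(2v+2ax/3)]$. Thus w.o.p., at all such times,

$$\|Y_t\|\le L\sqrt v+L^2a. \tag{S1}$$

This includes independent sums and scalars, with complex scalars split into real and imaginary parts. By time discretization it also holds for compensated jump processes of bounded rate.

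## S2. Energy window of an eigenvector and proof of Theorem 2

**Lemma 1.** *W.o.p., every eigenvector with $\lambda\in I_-$ has the following properties.*

*(a) If $dT\ge1$, then $\sum_i|b_i-\lambda|\,|\psi_i|^2\le16L^5T$, with the sum over both blocks. In particular, $\kappa(\lambda)\|\psi^1\|^2\le16L^5T$.*

*(b) If $dT^2\ge\delta$ and $\lambda\le-\delta$, then $\sum_{i\in\text{block }0}|b_i-\lambda'|\,|\psi_i|^2\le16L^5T^2$. Here $\lambda'=\lambda+\frac T2\int_0^2(b-\lambda)^{-1}db$.*

*Proof.* We start with a deterministic observation. Suppose $(B-\lambda'+A)\varphi=0$, with $B$ real diagonal and $\|\varphi\|\le1$. Let $|E'-\lambda'|\le x$ and $\Omega=(|B-E'|+x)^{-1}$. The vector $f=\Omega^{-1/2}\varphi$ satisfies, entrywise,

$$|f|\le|\Omega^{1/2}A\Omega^{1/2}f|+2\sqrt x\,|\varphi| .$$

Hence

$$\|\Omega^{1/2}A\Omega^{1/2}\|\le\tfrac12\quad\Longrightarrow\quad\sum_i|B_{ii}-\lambda'|\,|\varphi_i|^2\le\|f\|^2\le16x. \tag{S2}$$

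Now fix $E'$ and $x\ge1/d$, and put $\Omega_\sigma=(|H_\sigma-E'|+x)^{-1}$. Its diagonal entries are at most $1/x$, with mean at most $CL$ and second moment at most $C/x$. By (S1), the vectors $v_l=\Omega_0^{1/2}u_l$ satisfy $\|v_l\|^2\le CL^2$ w.o.p. Also $\sum_lv_lv_l^{\mathsf T}=\Omega_0\le1/x$.

Condition on $H_0$ and apply (S1) to $\sum_l(\phi(b_l)-\mathbb E\phi)v_lv_l^{\mathsf T}$, where $\phi$ is bounded and real. This gives

$$\bigl\|\Omega_0^{1/2}O(\phi(H_1)-\mathbb E\phi)O^{\mathsf T}\Omega_0^{1/2}\bigr\|\le CL^2\sqrt{\mathbb E\phi^2/x}+CL^4\|\phi\|_\infty . \tag{S3}$$

For (a), take $x=L^5T$ and $\phi(b)=(|b-E'|+x)^{-1}$. Then $T\|\Omega_0^{1/2}O\Omega_1^{1/2}\|^2\le CTL^4/x=C/L$. Apply (S2) to $\mathcal H$ with $\lambda'=\lambda$, letting $E'$ run over an $\eta$-net.

For (b), eliminating block 1 gives $(H_0-\lambda-TO(H_1-\lambda)^{-1}O^{\mathsf T})\psi^0=0$. Take $x=L^5T^2$, $\phi(b)=T/(b-E)$ and $E'=E+\mathbb E\phi$, with $E\le-\delta$ in an $\eta$-net. The right side of (S3) is $O(L^{-1/2})$. Replacing $E$ by $\lambda$ in $\phi$ costs $O(\eta/x)$, so (S2) applies. ∎

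*Proof of Theorem 2.* By simplicity of the spectrum, each eigenvector lives on one summand, which has at most $2n$ sites. By Lemma 1 and Markov's inequality, it has weight at least $1-C/L$ on sites whose $b_i$ lie in an interval of length $2L^6\Gamma$. In case (b) we also use $\|\psi^1\|^2\le T/\delta^2$.

Since $n\Gamma\ge d\Gamma\ge1$, such an interval contains w.o.p. at most $CL^6n\Gamma$ of the summand's entries, by (S1). A union bound over summands and a grid of intervals finishes the proof. ∎

## S3. Open sites and the scattering matrix

In S3–S5, fix $E\in I_-$ with $d\Gamma\ge L^{30}/2$, where $\Gamma=\Gamma(E)$. Then $1/N\le\Gamma\le T$. Fix also a marked site $o$ in either block. Set

$$z=E+\mathrm i\eta,\quad K=\Gamma^{-1/2},\quad\Lambda=L^{-10},\quad\epsilon=\Lambda^2\Gamma,\quad\theta=e^{-t_*}=\frac{L^{28}}{M\Gamma}.$$

These parameters satisfy

$$K\sqrt\epsilon=\Lambda,\qquad\theta\le2L^{-2},\qquad t_*\le L,\qquad e^{t_*}/M=L^{-8}\epsilon .$$

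**The process.** Let $F=[-1,-1+\delta/2]$. Define a probability density $\rho$ by

$$\mathrm{Unif}[-1,1]=(1-\theta)\rho+\theta\,\mathrm{Unif}(F).$$

First draw $H_1$. All sites of block 0 start *open*, meaning that their diagonal entry is a complex number $\beta$, chosen below. Each of them except $o$ is *closed* at an independent rate-one exponential time. At that moment $\beta$ is replaced by a fresh sample from $\rho$. Let $U=U_t$ be the set of open sites other than $o$, and let $G$ be the current resolvent at $z$.

At time $t_*$, give the sites of $U_{t_*}$ independent uniform values in $F$. If $o$ is in block 0, give it a uniform value in $[-1,1]$. The resulting matrix has exactly the law of $\mathcal H$.

**The coherent potential.** Let $m_0(\omega)=\int\rho(b)(b-\omega)^{-1}db$. Since $\rho$ is constant within $\delta/2$ of $E$, this function continues from the upper half-plane to a uniformly bounded analytic function on $|\omega-E|<\delta/4$. It has $\operatorname{Im}m_0(E)\ge\pi/2$. For $|m-m_0(E)|\le1$ and $l$ in block 1, put

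$$g_l=\frac1{b_l-z-mT},\qquad m_1=\mathbb Eg_l,\qquad\omega_*=z+\frac{Tm_1}{1+mTm_1}.$$

We have $T|m_1|\le CTL=o(1)$. The continuous map $m\mapsto m_0(\omega_*)/(1+mTm_1)$ therefore sends this disc into itself. Choose a fixed point $m$ by Brouwer's theorem, and set $\beta=z+1/m$ and $w=-\operatorname{Im}\beta\asymp1$. Then

$$G_*:=m(1+mTm_1)=\frac1{\beta-\omega_*}=m_0(\omega_*). \tag{S4}$$

By orthogonality of $O$, the blocks of the initial resolvent are

$$G^{11}=\operatorname{diag}(g_l),\qquad G^{01}=-m\sqrt T\,OG^{11},\qquad G^{00}=m+m^2T\,OG^{11}O^{\mathsf T}. \tag{S5}$$

At all times $G$ is symmetric and satisfies the Ward identity

$$\operatorname{Im}G=G^*(w\mathbf 1_{\rm open}+\eta)G. \tag{S6}$$

It follows that $S=1+2\mathrm iwG$, restricted to the open sites, is a contraction. Initially

$$S=\sum_l\sigma_lu_lu_l^{\mathsf T},\qquad\sigma_l=1+2\mathrm iw(m+m^2Tg_l).$$

Let $s_*=\mathbb E\sigma_l=1+2\mathrm iwG_*$ and $\Gamma_*=1-|s_*|^2$.

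**Lemma 2.** *One has $\Gamma_*=\operatorname{Var}\sigma_l+O(N^{-8})\asymp\Gamma$.*

*Proof.* Direct computation gives

$$1-|\sigma_l|^2=4w\eta|m|^2(|b_l-z|^2+T)|g_l|^2=O(N^{-8}),$$

which proves the equality. Next, $\operatorname{Var}\sigma_l\asymp T^2\operatorname{Var}g_l$. The distance $r$ from $z+mT$ to $[0,2]$ is comparable to $T+\kappa$, and $\mathbb E|g_l|^2\le C/r$.

For the lower bound, use independent copies $b,b'$ to write

$$\operatorname{Var}g_l=\tfrac12\mathbb E\,|b-b'|^2|g(b)|^2|g(b')|^2 .$$

Restrict $b$ to within $r/4$ of the point of $[0,2]$ nearest to $z+mT$, and $b'$ to $[3/2,2]$. This gives $\operatorname{Var}g_l\ge c/r$. ∎

The Cayley map $\mathsf c(\omega)=(\omega-\bar\beta)/(\omega-\beta)$ sends the upper half-plane onto the unit disc, and $s_*=\mathsf c(\omega_*)$. Thus $\operatorname{Im}\omega_*>0$, and $m_0(\omega_*)$ in (S4) is the original integral.

**Normalized entries.** For $i,k\in U\cup\{o\}$ define

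$$X_{ik}=\frac{2\mathrm iw}{\sqrt{\Gamma_*}}\,a_ia_k\,(G_{ik}-\delta_{ik}G_i^\circ),\qquad P_{ik}=|X_{ik}|^2 .$$

In block 0 we take $a_i=1$ and $G_i^\circ=G_*$. If $o$ is in block 1, we take $a_o^2=\Gamma_*/(4w\operatorname{Im}g_o)$ and $G_o^\circ=g_o$. In matrix products and norms, $X$ and $P$ denote the restrictions to $U\times U$, padded with zeros. Let $\zeta$ be the first time at which some $P_{ik}$, with $i,k\in U\cup\{o\}$, exceeds $\epsilon$.

**Lemma 3.** *Before time $\zeta$,*

$$\|X\|\le CK,\qquad\sum_{j\in U}P_{ij}\le1+C\Lambda\quad(i\in U\cup\{o\}). \tag{S7}$$

*Closing $j\in U$ replaces $X_{ik}$ by $X_{ik}+\xi X_{ij}X_{jk}$ and deletes the index $j$. Conditionally on the past and on $j$,*

$$|\xi|\le CK,\qquad|\mathbb E\xi|\le C\Gamma\sqrt\epsilon,\qquad\mathbb E|\xi|^2=1+O(\Lambda). \tag{S8}$$

*Proof.* On open sites, $X=(S-s_*)/\sqrt{\Gamma_*}$. This gives the norm bound, and also

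$$\sum_{j\ne i}|S_{ij}|^2\le1-|S_{ii}|^2=\Gamma_*(1+O(\Lambda)). \tag{S9}$$

If $o$ is in block 1, the bound $P_{oo}\le\epsilon$ implies

$$|G_{oo}-g_o|\le C\Lambda\operatorname{Im}g_o, \tag{S10}$$

and (S6) gives $\sum_{j\in U}P_{oj}\le\operatorname{Im}G_{oo}/\operatorname{Im}g_o$. This proves (S7).

Write $G_{jj}=1/(\beta-\omega)$, so that $S_{jj}=\mathsf c(\omega)$. When $\beta$ is replaced by $b$ at site $j$, the rank-one resolvent formula gives the stated update with $\xi=\sqrt{\Gamma_*}\,\tau$, where

$$\tau=\frac{(b-\beta)(\omega-\beta)}{2\mathrm iw(b-\omega)}=\frac1{\mathsf c(b)-S_{jj}} .$$

As $|\mathsf c(b)|=1$, (S9) yields $|\tau|\le C/\Gamma$. Moreover,

$$\mathbb E\tau=\frac{\omega-\beta}{2\mathrm iw}\bigl[1+(\omega-\beta)m_0(\omega)\bigr].$$

This vanishes at $\omega_*$ by (S4), and $|\omega-\omega_*|\le C|G_{jj}-G_*|\le C\sqrt{\Gamma\epsilon}$. Hence $|\mathbb E\tau|\le C\sqrt{\Gamma\epsilon}$. The last part of (S8) follows from (S9) and the Poisson-kernel identity

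$$(1-|S_{jj}|^2)|\tau|^2=1+2\operatorname{Re}(S_{jj}\tau).\qquad∎$$

## S4. Stability of the closing process

**Proposition 4.** *W.o.p., $\zeta>t_*$.*

*Proof.* All martingales are stopped at $\zeta\wedge t_*$. Every included jump starts from a state to which Lemma 3 applies.

**Step 1: evolution of $P$.** When $j$ closes, put $x_a=X_{aj}$ and $p_a=|x_a|^2$. Before $j$ is deleted, $P_{ab}$ changes by $\ell_{ab}+r_{ab}$, where

$$\ell_{ab}=2\operatorname{Re}(\xi\,\overline{X_{ab}}\,x_ax_b),\qquad r_{ab}=|\xi|^2p_ap_b .$$

Let $D_x$ be the diagonal matrix of $x$, and put $Y=D_x\overline XD_x$. Then $\ell=\xi Y+\bar\xi Y^*$. By (S7),

$$YY^*\le C\Lambda^2D_p,\qquad Y^*Y\le C\Lambda^2D_p,\qquad\|p\|_2^2\le2\epsilon .$$

Summing over $j\in U$, we also have $\sum_jD_p\le2$ and $\sum_jpp^{\mathsf T}=P^2\le 4$. Together with (S8), these give

$$\|\ell\|+\|r\|\le CK^2\epsilon=C\Lambda^2,\qquad\Bigl\|\sum_j\mathbb E(\ell+r)^2\Bigr\|\le C\Lambda^2. \tag{S11}$$

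For unit vectors $f,f'$, Cauchy–Schwarz gives

$$\Bigl|\sum_j\langle f,(\mathbb E\ell)f'\rangle\Bigr|\le C\Gamma\sqrt\epsilon\,K\sum_j\|D_xf\|\,\|D_xf'\|\le C\Lambda .$$

Also $\|\sum_j\mathbb Er-P^2\|\le C\Lambda$. Hence, by (S1), w.o.p. for all $s\le t\le\zeta\wedge t_*$,

$$P_t=\Bigl[P_s+\int_s^tP_u^2\,du+\mathcal R_{s,t}\Bigr]_{U_t},\qquad\|\mathcal R_{s,t}\|\le CL^2\Lambda. \tag{S12}$$

The brackets denote restriction to $U_t\times U_t$.

**Step 2: initial state.** On block 0 we have $X(0)=\sum_l\xi_lu_lu_l^{\mathsf T}$, where the $\xi_l=(\sigma_l-s_*)/\sqrt{\Gamma_*}$ are independent and centered. They satisfy $|\xi_l|\le CK$ and $\mathbb E|\xi_l|^2=1+O(N^{-7})$. By (S1),

$$|X_{ik}(0)|\le C(Ld^{-1/2}+L^2K/d)\le CLd^{-1/2}.$$

If $o$ is in block 1, then (S5) and $\operatorname{Im}g_o\ge cT|g_o|^2$ give $P_{oj}(0)\le C/d$, while $P_{oo}(0)=0$. Thus w.o.p.

$$\max_{i,k}P_{ik}(0)\le CL^2/d\le CL^{-8}\epsilon. \tag{S13}$$

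Next, add the terms $\xi_lu_lu_l^{\mathsf T}$ one at a time. Each addition is an update as in Step 1, with $x=u_l$ and no deletion. The partial sums have norm at most $CK$, because the $u_l$ are orthonormal. Furthermore $p_a\le1/d\le\epsilon$, $\sum_lD_p=1$ and $\sum_lpp^{\mathsf T}=WW^{\mathsf T}$. So (S11) holds, now with $\mathbb E\ell=0$. By (S1), w.o.p. $P_0$ is within $CL\Lambda$ of $[WW^{\mathsf T}]_{U_0}$ in norm.

Let $\Theta_0=[W'W^{\mathsf T}]_{U_0}$. Its entries lie in $[0,1/M]$, its row and column sums are at most 1, and

$$\|P_0-\Theta_0\|\le1/20+o(1).$$

**Step 3: mixing persists.** Let $\Theta$ solve $\dot\Theta=P\Theta$ between closings, and restrict it to $U_t$ at each closing. By (S7), before $\zeta\wedge t_*$,

$$0\le(\Theta_t)_{ab}\le e^{(1+C\Lambda)t}/M\le2e^t/M\le\epsilon. \tag{S14}$$

Put $\Delta=P-\Theta$. We claim that w.o.p.

$$\|\Delta_t\|\le1/10\qquad(t<\zeta\wedge t_*). \tag{S15}$$

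By (S12), both $A=\Theta$ and $A=\Delta$ satisfy

$$A_t=\Bigl[A_s+\int_s^tP_uA_u\,du\Bigr]_{U_t}, \tag{S16}$$

with the additional error $\mathcal R_{s,t}$ in the case of $\Delta$. Let $y(t)$ be any one of three norms: the largest row sum of $\Theta_t$, its largest column sum, or $\|\Delta_t\|$. Restriction increases none of them, and multiplication by $P_u$ costs at most a factor $1+C\Lambda$. Grönwall's inequality gives

$$y(t)\le e^{(1+C\Lambda)(t-s)}\bigl(y(s)+CL^2\Lambda\bigr). \tag{S17}$$

We show that deletion cancels this growth. Let $h=L^{-2}$, and suppose all three norms are at most 2 at a time $s\in h\mathbb Z$ with $0\le s<\zeta$. Given the past, $U_{s+h}$ retains each site of $U_s$ independently with probability $e^{-h}$. We claim that, in each of the three norms, w.o.p.

$$\|[A_s]_{U_{s+h}}\|\le e^{-h}y(s)+CL\sqrt\Lambda. \tag{S18}$$

For the row and column sums, this follows from (S1) and (S14).

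For $\Delta=\Delta_s$ we use a sampling estimate of the type in [18]. Its entries have modulus at most $\epsilon$, and its rows and columns have $\ell^1$ norm at most 4. Their $\ell^2$ norms are therefore at most $2\sqrt\epsilon\le2\Lambda$. Hence $B=(\Delta^{\mathsf T}\Delta)^{1/2}$ and $B'=(\Delta\Delta^{\mathsf T})^{1/2}$ have diagonal entries at most $2\Lambda$.

Let $\Pi$ be the coordinate projection onto $U_{s+h}$. Then $B^{1/2}\Pi B^{1/2}$ is a sum of independent rank-one matrices of norm at most $2\Lambda$. Its mean is $e^{-h}B$ and its variance has norm at most $4\Lambda$. By (S1),

$$\|B^{1/2}\Pi\|^2\le e^{-h}\|\Delta\|+CL\sqrt\Lambda ,$$

and the same holds for $B'$. The singular value decomposition gives $\Delta=B'^{1/2}QB^{1/2}$ with $Q$ orthogonal. This proves (S18).

Insert (S18) into the first term of (S16) and (S17) into the integral. As long as $s+h<\zeta\wedge t_*$,

$$y(s+h)\le(e^{-h}+e^h-1)\,y(s)+CL^{-4}\le y(s)+CL^{-4}.$$

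There are at most $L^3$ steps. By induction, each norm increases by at most $C/L$ in total, and so stays below 2. Equation (S17) covers the intermediate times. This proves (S15).

**Step 4: fourth-power row sums.** Follow an index $i\in U\cup\{o\}$ until it is closed, and freeze its variables afterwards. Put $f=(P_{ia})_{a\in U}$ and $Z_i=\|f\|_2^2$. When $j\ne i$ closes, $Z_i$ changes by exactly

$$4\operatorname{Re}(\xi X_{ij}v_j)+\sum_{a\in U}\bigl[2f_ar_{ia}+(\ell_{ia}+r_{ia})^2\bigr]-|1+\xi X_{jj}|^4f_j^2, \tag{S19}$$

where $v_j=\sum_{a\in U}X_{ja}\overline{X_{ia}}f_a$.

By (S7), $|v_j|\le C\epsilon$ and $\|v\|_2\le CK\epsilon$. The first term of (S19) therefore has modulus at most $C\Lambda\epsilon$. Summed over $j$, its means are $O(\Lambda\epsilon)$ and its second moments are $O(\Lambda^2\epsilon^2)$.

For the second term, use $\ell_{ia}^2\le4f_ar_{ia}$ and $|\ell_{ia}|+r_{ia}\le C\Lambda\epsilon$. They show that it lies between 0 and

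$$|\xi|^2f_j\bigl[6(Pf)_j+C\Lambda\epsilon\bigr].$$

The third term is $-(1+O(\Lambda))f_j^2$. Each of the last two terms has modulus at most $C(1+|\xi|^2)f_j\epsilon\le C\Lambda^2\epsilon$. Their second moments thus also sum to $O(\Lambda^2\epsilon^2)$.

By (S1), the martingale part of $Z_i$ is w.o.p. at most $CL^2\Lambda\epsilon$. Since $\langle f,Pf\rangle$ and $Z_i$ are $O(\epsilon)$, and the omitted term $j=i$ is $O(\epsilon^2)$, the drift is at most

$$6\langle f,Pf\rangle-Z_i+C\Lambda\epsilon .$$

Equations (S14) and (S15) give $\langle f,Pf\rangle\le Z_i/10+Ce^t/M$. The drift is therefore at most $Ce^t/M+C\Lambda\epsilon$. Integrating and using (S13), we obtain w.o.p.

$$Z_i(t)\le CL^{-8}\epsilon\qquad(t\le\zeta\wedge t_*). \tag{S20}$$

**Step 5: entries.** By Lemma 3, $X_{ik}$ has jumps of size at most $C\Lambda\sqrt\epsilon$ and drift at most $C\Gamma\sqrt\epsilon$. Its predictable quadratic variation grows at rate at most

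$$2\sum_jP_{ij}P_{jk}\le2\sqrt{Z_iZ_k}\le CL^{-8}\epsilon .$$

By (S1) and (S13), w.o.p. for all $i,k$ and all $t\le\zeta\wedge t_*$,

$$|X_{ik}(t)|\le C\bigl(L^{-4}+L\Gamma+L^{-5/2}+L^2\Lambda\bigr)\sqrt\epsilon<\sqrt\epsilon .$$

This excludes $\zeta\le t_*$. ∎

## S5. Proof of Theorem 1

Let $\widehat{\mathcal H}$ be $\mathcal H$ with $b_j$ replaced by $\beta$ on $U_*=U_{t_*}$, and put $\widehat G=(\widehat{\mathcal H}-z)^{-1}$. Proposition 4 implies that w.o.p.

$$\operatorname{Im}\widehat G_{oo}\le C/\Gamma. \tag{S21}$$

If $o$ is in block 1, this follows from (S10) and $|g_o|\le C/T$. If $o$ is in block 0, write $G_{oo}(t_*)=1/(\beta-\omega)$. Then $1-|S_{oo}|^2=4w\operatorname{Im}\omega/|\omega-\beta|^2$, so (S9) gives $\operatorname{Im}\omega\ge c\Gamma$. Closing $o$ yields $\widehat G_{oo}=1/(b_o-\omega)$, and (S21) follows.

Let $\mathcal H\psi=\lambda\psi$ with $\lambda\in I_-$ and $|\lambda-E|\le\eta$. Then

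$$\psi=\widehat G\Bigl[(\lambda-z)\psi+\sum_{j\in U_*}(\beta-b_j)\psi_je_j\Bigr].$$

Cauchy–Schwarz and (S6) give

$$|\psi_o|^2\le C\operatorname{Im}\widehat G_{oo}\Bigl(\eta+\sum_{j\in U_*}|\psi_j|^2\Bigr). \tag{S22}$$

Now condition on $\mathcal H$. This fixes $\psi$ but leaves $U_*$ random. By Markov's inequality, w.o.p. $\mathcal H$ is such that (S21) has conditional probability at least $2/3$.

A site $j\ne o$ of block 0 lies in $U_*$ with conditional probability $(4\theta/\delta)\mathbf 1_{b_j\in F}$. Since $F$ is at distance at least $\delta/2$ from $\lambda$,

$$\mathbb E\Bigl[\sum_{j\in U_*}|\psi_j|^2\Bigm|\mathcal H\Bigr]\le C\theta\|(H_0-\lambda)\psi^0\|^2=C\theta T\|\psi^1\|^2\le C\theta L^5\Gamma .$$

The last step uses Lemma 1(a) and $\|\psi^1\|\le1$. With conditional probability at least $1/2$, the sum is at most twice this bound.

For each $\psi$, some realization of $U_*$ therefore satisfies both estimates. The left side of (S22) does not depend on $U_*$, so

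$$|\psi_o|^2\le C(\eta/\Gamma+\theta L^5)\le CL^{33}/(M\Gamma).$$

Take a union bound over $o$ and over $E$ in an $\eta$-net. Since $\Gamma(\lambda)/\Gamma(E)=1+o(1)$, Theorem 1 follows. ∎

## S6. Proof of Theorem 3

**Spectral averaging.** For a site $i$, let $a$ be the $i$th column of $\mathcal H$ without its diagonal entry, so that $\|a\|^2=T$. Let $G^{(i)}(E)$ be the resolvent with $i$ removed. Put $\varphi(E)=-G^{(i)}a$ and $\Sigma(E)=\langle a,G^{(i)}a\rangle$. Neither depends on $b_i$.

An eigenvector with $\psi_i\ne0$ is proportional to $(1,\varphi(\lambda))$. It satisfies $b_i=\lambda+\Sigma(\lambda)$ and $d\lambda/db_i=|\psi_i|^2$. Let $\rho_i$ be the uniform density of $b_i$. For any $\Phi\ge0$ independent of $b_i$, a change of variables gives

$$\mathbb E_{b_i}\sum_\psi|\psi_i|^2\Phi(\lambda_\psi)=\int\rho_i(E+\Sigma(E))\,\Phi(E)\,dE. \tag{S23}$$

By Boole's identity, the set $\{E:|\Sigma(E)|>\delta\}$ has measure $2T/\delta$. Apply (S23) to the sites of block 0 on $J\cap I_-$, and to those of block 1 on the rest of $J$. This gives

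$$\mathbb E\mathcal N_J\ge N(|J|/2-2T/\delta)\ge N|J|/3 .$$

**Fractional moments.** Consider $B+A$, where $B$ is diagonal with independent entries, each uniform on an interval of length 2, and $A$ is fixed and real symmetric. Define $\varphi$ for this matrix as above. Let $s=1-1/L$ and $\alpha=\max_i\sum_{k\ne i}|A_{ik}|^s$.

Iterating the resolvent identity writes $\varphi_k$ as a sum over self-avoiding paths $i=i_0,\dots,i_p=k$ of

$$\prod_{r=1}^p\bigl(-A_{i_{r-1}i_r}\bigr)\,G^{(i_0,\dots,i_{r-1})}_{i_ri_r}.$$

Take $s$th powers and integrate $b_{i_1},b_{i_2},\dots$ in this order, using $\sup_y\mathbb E|b-y|^{-s}=L$. This yields the Aizenman–Molchanov bound [13]

$$\mathbb E\min(1,\|\varphi\|^2)\le\mathbb E\sum_k|\varphi_k|^s\le\sum_{p\ge1}(L\alpha)^p. \tag{S24}$$

If each row of $A$ has at most $n'\le2N$ nonzero off-diagonal entries, each of modulus at most $a'$, then $\alpha\le C(n'a')^s$. So $n'a'\le CL^{-2}$ makes (S24) at most $C/L$. We shall also use

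$$1-\|\psi\|_\infty^2\le\sum_{i\ne k}|\psi_i|^2|\psi_k|^2. \tag{S25}$$

**Case (i).** Apply (S24) to $\mathcal H$, for which $n'a'=d_1\sqrt{T/d}\le L^{-2}$. We have $\sum_{k\ne i}|\psi_k|^2\le\min(1,\|\varphi(\lambda)\|^2)$ whenever $\psi_i\neq0$. By (S23), the expected sum of (S25) over eigenvalues in $J$ is at most $CN|J|/L$.

**Case (ii).** By S1 we may assume $J\subset[-1+\delta,0)$. Since $T/(T+\kappa)=\Gamma/T\le d\Gamma\le L^{-8}$, on $J$ we have

$$T/\kappa\le2d\Gamma\le2L^{-8}.$$

Lemma 1(a) gives $\|\psi^1\|^2\le CL^{-3}$ w.o.p. The pairs in (S25) that involve block 1 therefore contribute $o(\mathbb E\mathcal N_J)$.

For $i$ in block 0, the block-0 part of $\varphi(E)$ is the corresponding vector for $H_0+A$, where

$$A=-TO(H_1-E)^{-1}O^{\mathsf T}.$$

Each row of $A$ has at most $d_2$ nonzero entries. By orthogonality, the off-diagonal entries are sums of independent terms with total mean zero. Their variance is at most $CT^2/(\kappa d)$, and each term is at most $T/(\kappa d)$ in modulus. For fixed $E\in J$, (S1) gives w.o.p.

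$$d_2\max_{i\ne k}|A_{ik}|\le CLd_2\sqrt{\Gamma/d}+CL^2d_2\Gamma\le CL^{-3}.$$

Apply (S24) conditionally on $H_1$, and then use (S23). The pairs within block 0 contribute at most $CN|J|/L=o(\mathbb E\mathcal N_J)$. ∎
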